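# Benign Overfitting and Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that interpolates noisy labels is usually expected to expose its training set. Li, Su and Sejdinovic proposed that noise in the features is what makes such overfitting benign. We prove that Gaussian feature noise can also make the interpolator *differentially private*. This holds for the minimum norm least squares estimator and for the hard-margin support vector machine, with no penalty, clipping or early stopping, and with no noise added to the labels or the output. The noisy features themselves are far from private. With $n$ samples and $s>n$ random features, the noise level can be chosen to give both universal consistency and vanishing privacy loss **if and only if** $n\ll s\ll n^2$. Beyond $n^2$ features, the norm of the weights alone reveals membership in the training set. The proof rests on an exact likelihood ratio for the addition of one record to an interpolation problem.

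## 1 Introduction

Given a dataset $D=\{(x_i,y_i)\}_{i=1}^n$, a loss $l$ and a feature map $z:\mathcal X\to\mathbb R^s$, the classical way to learn a predictor $x\mapsto z(x)\cdot b$ is to minimize the regularized empirical risk
$$F_D(b)=\frac1n\sum_{i=1}^n l\big(y_i,z(x_i)\cdot b\big)+\lambda\|b\|^2. \tag{1}$$
When $s>n$, one can instead drop the penalty and fit every label exactly. The result may still predict well, a phenomenon called *benign overfitting*. It has been analysed for linear models [2, 3], random features [4], kernels [5] and general norms [6].

Li, Su and Sejdinovic [1] attribute the phenomenon to noise in the features, which acts as an implicit penalty. Li, Zhou and Gretton [7] pursue the same idea for noisy covariates. The reduction of high-dimensional noise to a ridge penalty also appears in [8], and in [9] for maximum margin classifiers. In these accounts the interpolator is a regular predictor plus a component that stores the training residuals. That component is called harmless because it barely affects the test error.

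Test error is only one way in which overfitting can do harm. The other is disclosure of the training data, and here the literature is pessimistic. Feldman [10] and Brown et al. [11] exhibit problems where accuracy requires memorization. Tan et al. [12] prove that minimum norm regression becomes more vulnerable to membership inference as parameters are added. They also note that the attack is trivial for anyone who can evaluate the training loss.

Accordingly, methods that guarantee differential privacy [13] modify the estimator. They perturb a regularized objective or its minimizer [14, 15], or they clip and perturb gradients and stop early, as in the analysis of random features by Bombari and Mondelli [16].

The closest earlier work is the input perturbation method of Fukuchi, Tran and Sakuma [17]; see also [18]. They add independent noise to the linear and quadratic coefficients of each record's loss, constrain the parameter and add a penalty. This reduces the analysis to objective perturbation. The gain of a factor $\sqrt n$ from pooling the noise of all records is already present there. Their reduction is unavailable for an interpolator: one noise matrix enters both coefficients, the Hessian is singular, and each record imposes an exact constraint on the output.

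We show that no modification is needed. Our contributions are as follows.

- Theorem 1 proves that the minimum norm interpolator and the maximum margin classifier on noisy features are differentially private. It gives a worst-case bound and a sharper bound for each dataset. To our knowledge, differential privacy has not previously been established for either estimator.
- Proposition 1 bounds their excess risk. Corollary 1 shows that minimum norm interpolation can be private at typical datasets while attaining the minimax rate $n^{-1/2}$ up to a factor $\sqrt{\log n}$.
- Theorem 2 gives an attack that uses only the norm of the weights and matches the order $\sqrt s/n$ in Theorem 1.
- Theorem 3 shows that private benign overfitting is possible exactly when $n\ll s\ll n^2$.

The privacy guarantee holds at finite sample size, for any bounded feature map, with no assumption on how the data were generated. The adversary may know the feature map, the weights and all other records, but not the realized noise.

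## 2 Definitions and Notations

### 2.1 Interpolation with Noisy Features

Following [1], the learner observes
$$a_i=z(x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\tau^2I_s),\qquad \tau^2=\sigma_0^2/s .$$
Write $z_i=z(x_i)$, and let $A,Z,\Xi$ be the matrices with rows $a_i,z_i,\xi_i$. For $s\ge n$, the rows of $A$ are almost surely linearly independent.

**Definition 1.** The *minimum norm least squares* (MNLS) estimator minimizes $\|\beta\|$ subject to $a_i\cdot\beta=y_i$ for all $i$. For labels $\pm1$, the *maximum margin* (MM) estimator minimizes $\|\beta\|$ subject to $y_i\,a_i\cdot\beta\ge1$ for all $i$. We write $\tilde\beta=\tilde\beta(D)$ for either one.

Gradient descent on the squared loss, started at zero, converges to the first. On the logistic loss it converges in direction to the second [19].

We associate the loss $l(y,f)=(y-f)^2$ with MNLS and $l(y,f)=(1-yf)_+^2$ with MM. Both risks are minimized by $f_*(x)=\mathbb E[y\mid x]$. The excess risk is
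$$R(\beta)=\mathbb E\,l\big(y,(z(x)+\xi)\cdot\beta\big)-\mathbb E\,l\big(y,f_*(x)\big).$$
The test point carries fresh noise $\xi$, so training and test pairs have the same law. For MM, the excess classification error is at most $\sqrt{R}$ [20].

MNLS is *universally consistent* if $R(\tilde\beta)\to0$ in probability for i.i.d. data from every distribution with admissible labels (A.2 below). For MM we require this of the excess classification error.

### 2.2 Differential Privacy

Let $D^+$ be $D$ with one more record $(x_0,y_0)$. The map $z$ and the level $\sigma_0$ are the same for both datasets.

**Definition 2.** The estimator is *$(\varepsilon,\delta)$-private at $D$* if, for every added record and every Borel set $E$,
$$\mathbb P(\tilde\beta(D^+)\in E)\le e^\varepsilon\,\mathbb P(\tilde\beta(D)\in E)+\delta,$$
and the same holds with $D$ and $D^+$ exchanged. Probabilities are over the feature noise only. The estimator is *$(\varepsilon,\delta)$-differentially private* if it is private at every $D$ of size $n$.

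Privacy at $D$ is the per-instance privacy of Wang [21], taken uniformly over the added record. Differential privacy as defined here gives the guarantee $(2\varepsilon,(1+e^\varepsilon)\delta)$ for replacing one of $n+1$ records.

### 2.3 Implicit Regularization

Throughout, we set
$$\lambda=\sigma_0^2/n .$$
Let $b_D$ minimize (1), and let $L_D=F_D(b_D)$. Neither depends on the realized noise. The next lemma is a quantitative form of the principle in [1, 8, 9], and is proved in Appendix A.

**Lemma 1.** *There is a universal constant $C$ such that the following holds for $s\ge Cn$. Fix $D$ and a vector $z_0$. Let $\Pi$ be the orthogonal projector onto the span of $z_0,\dots,z_n$, and let $G_0=ZZ^T+\sigma_0^2I$. With probability at least $1-3e^{-n}$:*

*(a) $\tfrac12G_0\preceq AA^T\preceq\tfrac32G_0$ and $\tfrac23L_D/\lambda\le\|\tilde\beta\|^2\le2L_D/\lambda$;*

*(b) $\|\Pi(\tilde\beta-b_D)\|^2\le CnL_D/(s\lambda)$;*

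*(c) for MNLS, $\frac1n\|Z(\tilde\beta-b_D)\|^2\le CnL_D/s$.*

## 3 Private Benign Overfitting with Noisy Random Features

We use the following assumptions. From now on, $C$ and $c$ denote positive constants depending only on the bound $M$ in A.2.

- **A.1 (Features).** $\|z(x)\|\le1$ for all $x$. The map $z$ may be random, independently of the data and the noise. We condition on it unless stated otherwise.
- **A.2 (Labels).** For MNLS, $1\le|y|\le M$. For MM, $y=\pm1$ and $M=1$.
- **A.3 (Noise).** The $\xi_i$ are independent $\mathcal N(0,\tau^2I_s)$ vectors, independent of the data.
- **A.4 (Approximation).** For all $x,x'$, we have $z(x)\cdot z(x')\to K(x,x')$ in probability as $s\to\infty$. The functions $K(\cdot,x')$ span a dense subspace of $L_2$ for every distribution on $\mathcal X$.

Any bounded response satisfies A.2 after a shift by a public constant. Some such condition is needed, because $\tilde\beta=0$ when all labels vanish.

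Assumption A.4 is used only for consistency. It holds for the Gaussian process features of [1], projected onto the unit ball, when $K$ is the Gaussian kernel on $\mathbb R^d$. This follows from the law of large numbers and [22, Theorem 4.63].

Under A.1 and A.2 we have $l(y_i,z_i\cdot b)\ge(1-\|b\|)_+^2$. Hence
$$\frac{\lambda}{1+\lambda}\le L_D\le M^2,\qquad \|b_D\|^2\le\frac{L_D}{\lambda}. \tag{2}$$

**Theorem 1.** *Assume A.1–A.3. There is $C_0=C_0(M)$ with the following property. Let $0<\lambda\le1$, $0<\delta\le\frac12$ and $s\ge C_0\,n\log(1/\delta)$. For a dataset $D$ of size $n$, put*
$$B_D=\frac{1+\|b_D\|+\sqrt{nL_D/(s\lambda)}}{L_D},\qquad \varepsilon_D=C_0\Big(\frac{B_D}{\sqrt\lambda}+B_D^2\Big)\frac{\sqrt{s\log(1/\delta)}}{n}.$$
*For both MNLS and MM, if $\varepsilon_D\le1$ then the estimator is $(\varepsilon_D,\delta)$-private at $D$. In particular, it is $(\varepsilon,\delta)$-differentially private with*
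$$\varepsilon=30\,C_0\,\frac{\sqrt{s\log(1/\delta)}}{n\lambda^2}, \tag{3}$$
*whenever this quantity is at most one.*

The theorem does not follow from privacy of the noisy data. The labels are not perturbed at all. The vector $a_i$ locates $z_i$ along any fixed direction to within $\tau=\sqrt{n\lambda/s}$, which vanishes when $s\gg n$. For bounded $B_D$, the privacy loss $\varepsilon_D$ is of order $\sqrt{\log(1/\delta)}/(\tau\sqrt n)$. Each record is therefore protected as if it carried the noise of the whole sample.

What is protected is the record $(x_i,y_i)$. Someone who holds the noisy vector $a_i$ can still check whether $a_i\cdot\tilde\beta=y_i$. The model memorizes each label, but the label can be retrieved only with the noise that accompanied it.

#### Motivation

Write $\tilde\beta=Z^T\alpha+\Xi^T\alpha$, where $\alpha_i$ is roughly the $i$-th residual of $b_D$ divided by $\sigma_0^2$. The second term is the component that overfits. If $\alpha$ were independent of $\Xi$, this term would have law $\mathcal N(0,\tau^2\|\alpha\|^2I)$. One record contributes $\alpha_iz_i$ to the first term, and typically $|\alpha_i|\approx\|\alpha\|/\sqrt n$. The overfitted component would then act as a Gaussian mechanism with signal-to-noise ratio $1/(\tau\sqrt n)$.

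The dependence of $\alpha$ on $\Xi$ cannot be neglected, however. Interpolation forces $\xi_i\cdot\tilde\beta=y_i-z_i\cdot\tilde\beta$. For independent noise, this would be a deviation of about $\sqrt{s/n}$ standard deviations. The log-likelihood ratio therefore contains diverging terms of order $s/n$, and we must show that they cancel.

*Sketch of Proof for Theorem 1.* The vector $\tilde\beta/\|\tilde\beta\|^2$ is the point nearest the origin in the affine or convex hull of the points $a_i/y_i$. We reveal the shape of this hull to the adversary and keep secret only its position, which is Gaussian. With one auxiliary scalar variable, the likelihood ratio between $D^+$ and $D$ then has a closed form. Its large terms cancel algebraically, and the remainder is controlled by a few scalar statistics. The details are in Section 4.1.

### 3.1 The Excess Learning Risk

Let $\mathcal A(\lambda)=\inf_b\{\mathbb E(z(x)\cdot b-f_*(x))^2+\lambda\|b\|^2\}$ be the approximation error.

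**Proposition 1.** *Assume A.1–A.3, i.i.d. data, $s\ge Cn$ and $1/n\le\lambda\le1$. For $\eta\in(0,1)$, with probability at least $1-\eta-3e^{-n}$,*
$$R(\tilde\beta)\le\frac C\eta\Big(\mathcal A(\lambda)+\frac1{n\lambda}+\frac n{s\lambda}\Big).$$
*For MNLS with $\lambda\ge n^{-1/2}$, the term $n/(s\lambda)$ can be replaced by $n/s$.*

**Corollary 1.** *Consider MNLS on i.i.d. data under A.1–A.3. Suppose that $f_*=z\cdot b_*$ with $\|b_*\|\le H$, and that $\mathbb E(y-f_*(x))^2\ge\sigma^2>0$, where $H$ and $\sigma$ do not depend on $n$. Fix $\varepsilon\in(0,1]$, and let $\delta=n^{-2}$ and $s=\lceil n/\lambda\rceil$. There is $k=k(M,H,\sigma,\varepsilon)$ such that $R(\tilde\beta)=O_{\mathbb P}(\lambda)$ in both of the following cases.*

*(a) If $\lambda=k(\log n/n)^{1/5}$, the estimator is $(\varepsilon,\delta)$-differentially private for large $n$.*

*(b) If $\lambda=k(\log n/n)^{1/2}$, then with probability tending to one over $D$, the estimator is $(\varepsilon,\delta)$-private at $D$.*

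No estimator, private or not, beats $n^{-1/2}$ uniformly over the problems in Corollary 1. This is the usual Assouad bound, with $\sqrt n$ equally likely orthonormal feature vectors and binary labels of mean $\pm cn^{-1/4}$.

### 3.2 The Window of Private Benign Overfitting

The bound in Proposition 1 keeps improving as $s$ grows. Privacy eventually fails.

**Theorem 2.** *Assume A.1–A.3, $n\ge C$ and $s\ge Cn$, with any $\sigma_0>0$. Fix $D$ and $x_0$, and let $N=(\|z_0\|^2+\sigma_0^2)L_D/\lambda$. There are a label $y_0\in\{\pm1\}$ and a threshold $\vartheta$ such that*
$$\mathbb P\big(\|\tilde\beta(D^+)\|>\vartheta\big)-\mathbb P\big(\|\tilde\beta(D)\|>\vartheta\big)\ge c\min\{1,\sqrt s/N\}. \tag{4}$$
*If $n\to\infty$ and $s/(N(N+n))\to\infty$, they can be chosen so that the left side tends to one.*

If $\sigma_0\ge1$, then $N\le2M^2n$ for every $D$ and $x_0$. So for $s\gg n^2$ every dataset is vulnerable, and for fixed $\lambda$ the factor $\sqrt s/n$ in (3) is the right one.

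For arbitrary $\sigma_0$, let $D$ consist of $n$ copies of $(x_0,1)$. Then $L_D=\lambda/(\|z_0\|^2+\lambda)$, so
$$N=\frac{\|z_0\|^2+n\lambda}{\|z_0\|^2+\lambda}\le n. \tag{5}$$
When $\|z_0\|=1$, this also gives $N\le1+\sigma_0^2$. Vanishing worst-case privacy loss then requires $\sigma_0^2\gg\sqrt s$. The decaying noise $\sigma_0^2=s^{-\alpha}$ considered in [1] is therefore too weak for privacy.

**Theorem 3.** *Assume A.1–A.4, and let $s=s_n>n$. For each of MNLS and MM, the following are equivalent.*

*(i) For some sequence of noise levels, the estimator is universally consistent and $(\varepsilon_n,\delta_n)$-differentially private with $\varepsilon_n,\delta_n\to0$.*

*(ii) $s/n\to\infty$ and $s/n^2\to0$.*

*If $n^{1+a}\le s\le n^{2-a}$ for a fixed $a>0$, one may take $\varepsilon_n=Cn^{-a/8}$ and $\delta_n=\exp(-n^{a/4})$. For MNLS, (ii) remains necessary even if (i) asks only for some fixed $\varepsilon<\infty$ and $\delta<1$.*

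## 4 Proofs

We use the following standard facts [23, 24]. Let $g\sim\mathcal N(0,I_s)$, let $1\le u\le s$, and let $v$ be a fixed vector.

- Each of the events $|g\cdot v|>\|v\|\sqrt{2u}$ and $|\|g\|^2-s|>4\sqrt{su}$ has probability at most $2e^{-u}$.
- A function of $g$ with Lipschitz constant $L$ has variance at most $L^2$.
- A $j\times k$ standard Gaussian matrix with $j\le k$ has largest singular value at most $\sqrt k+\sqrt j+\sqrt{2u}$ and smallest singular value at least $\sqrt k-\sqrt j-\sqrt{2u}$. Each bound fails with probability at most $e^{-u}$.

Multiplying $(z_i,\xi_i,y_i)$ by the sign of $y_i$ changes neither the estimator nor the law of the noise. So we may take $y_i\in[1,M]$. Let $\mathcal C=\mathbb R^n$ for MNLS and $\mathcal C=\mathbb R^n_+$ for MM. *Hull* means affine hull for MNLS and convex hull for MM.

Write $\beta=\tilde\beta(D)$. The optimality conditions are feasibility together with
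$$\beta=A^T\alpha,\qquad\alpha\in\mathcal C,\qquad\alpha_i(a_i\cdot\beta-y_i)=0 . \tag{6}$$
They give $\|\beta\|^2=\sum_i\alpha_iy_i$. Thus $\beta/\|\beta\|^2$ lies in the hull of the points $a_i/y_i$, with weights $\alpha_iy_i/\|\beta\|^2$. By feasibility, it is the point of that hull nearest the origin.

We couple $D$ and $D^+$ by using the same noise on their common records. We write $\beta^+,\alpha^+$ for the solution and multipliers of $D^+$.

**Lemma 2.** *Let $r=\sqrt{l(y_0,a_0\cdot\beta)}$, and let $\varsigma$ be the smallest singular value of the matrix with rows $a_0,\dots,a_n$. Then*
$$\|\beta^+\|^2\ge\|\beta\|^2+\frac{r^2}{\|a_0\|^2},\qquad|\alpha_0^+|\le\frac r{\varsigma^2},\qquad\|\beta^+-\beta\|\le\frac r\varsigma .$$

*Proof.* The vector $\beta$ has minimum norm in a convex set containing $\beta^+$. Hence $\|\beta^+\|^2\ge\|\beta\|^2+\|\beta^+-\beta\|^2$. Also $\|a_0\|\|\beta^+-\beta\|\ge r$, which proves the first claim.

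With $\alpha_0=0$, we have
$$\|\beta^+-\beta\|^2=\sum_{i=0}^n(\alpha_i^+-\alpha_i)\,a_i\cdot(\beta^+-\beta).$$
By (6), a term with $i\ge1$ equals $-\alpha_i^+(a_i\cdot\beta-y_i)-\alpha_i(a_i\cdot\beta^+-y_i)\le0$. The term $i=0$ equals $\alpha_0^+(y_0-a_0\cdot\beta)\le|\alpha_0^+|r$. Therefore $\varsigma^2|\alpha_0^+|^2\le\|\beta^+-\beta\|^2\le|\alpha_0^+|r$, and the other two claims follow. ∎

### 4.1 Proof of Theorem 1

By (2), $B_D\le5/\lambda$. So (3) follows from the first assertion.

In this subsection we divide all features by $\tau$, which multiplies the estimator by $\tau$ and leaves predictions unchanged. Thus $a_i=z_i+g_i$, with $g_i\sim\mathcal N(0,I_s)$ and $\|z_i\|\le\kappa:=\sqrt{s/(n\lambda)}$. The quantities $b_D,L_D,B_D$ keep their original values. Put
$$Y^2=\sum_{i=1}^ny_i^2,\qquad h=y_0/Y,\qquad u=10\log(1/\delta).$$
Since $B_D\ge M^{-2}$ and $\varepsilon_D\le1$, a large $C_0$ ensures that $u\le n$ and $u\le s/(16n)$.

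#### Pooling the Noise

Let $g=Y^{-1}\sum_{i=1}^ny_ig_i\sim\mathcal N(0,I_s)$. The $n$ points $Ya_i/y_i-g$, for $1\le i\le n$, are uncorrelated with $(g,g_0)$, and hence independent of it. They do not involve the added record. We condition on them and call their hull $\mathcal S$.

Then $Y\beta/\|\beta\|^2$ is the point of $\mathcal S+g$ nearest the origin. Likewise, $Y\beta^+/\|\beta^+\|^2$ is the nearest point of the hull of $\mathcal S+g$ and $a_0/h$.

For MM, partition the simplex $\mathcal S$ into its relatively open faces $F$. For MNLS, let $F=\mathcal S$ be the only face, with all $n$ points as its vertices. Let $U_F$ be the linear space parallel to $F$, and let $V_F=U_F^\perp$. Write
$$m=\dim V_F-1=s-\#\{\text{vertices of }F\}\ge s-n .$$

Consider the set
$$\mathcal B=\{(p,w):p\in\mathcal S,\ w\cdot(p'-p)\ge0\text{ for all }p'\in\mathcal S\}.$$
It is a disjoint union of products of a face $F$ with a cone in $V_F$. We give each piece its Lebesgue measure $\mathrm dp\,\mathrm dw$. The point $w=p+g$ is nearest the origin in $\mathcal S+g$ exactly when $(p,w)\in\mathcal B$. Hence $(p,w)\mapsto w-p$ is a bijection from $\mathcal B$ onto $\mathbb R^s$, and it is an isometry on each piece.

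For $(p,w)\in\mathcal B$ with $w\ne0$, define
$$v=w-p,\quad\rho=\|w\|,\quad\theta=\frac w\rho,\quad\nu=\frac m\rho,\quad\chi=v\cdot\theta-\nu,\quad\gamma_0=h\rho-z_0\cdot\theta .$$
The subscript $\perp$ denotes projection onto $w^\perp$, and the subscript $V$ denotes projection onto $V_F$.

We compare two random triples $(p,w,\gamma)\in\mathcal B\times\mathbb R$.

- **Without the record.** Set $w=Y\beta/\|\beta\|^2$, $p=w-g$ and $\gamma=g_0\cdot\theta$. This triple has density $\varphi_s(v)\varphi_1(\gamma)$, where $\varphi_k$ is the standard Gaussian density on $\mathbb R^k$.

- **With the record.** Set $w=Y\beta^+/\|\beta^+\|^2$, and let $\omega=y_0\alpha_0^+/\|\beta^+\|^2$ be the weight of the new point. If $\omega=1$, declare a failure. Otherwise define $p$, $t$ and $\gamma$ by
$$w=(1-\omega)(p+g)+\omega\,\frac{a_0}h,\qquad t=\frac{\omega}{h(1-\omega)},\qquad\gamma=g_0\cdot\theta-\nu t .$$
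By (6), $w\cdot(p+g)=\rho^2\le w\cdot(p'+g)$ for all $p'\in\mathcal S$. So $(p,w)\in\mathcal B$.

In both cases the estimator equals $Yw/\|w\|^2$. It is therefore enough to compare the laws of the triples.

#### The Likelihood Ratio

**Lemma 3.** *Apart from the failure event, the triple with the record has density $\varphi_s(v)\varphi_1(\gamma)\Lambda$. For MM, on the region $\gamma\ge\gamma_0$, we have $t=0$ and $\Lambda=1$. Almost everywhere else, for both estimators, $t=(\gamma_0-\gamma)/\nu$ and*
$$\Lambda=\frac{J\,|1+ht|^m}{(1+t^2)^{(s-1)/2}}\exp\left\{\frac{\gamma^2-\gamma_0^2}2+\frac{\|v_\perp\|^2}2-\frac{\|v_\perp-tz_{0\perp}\|^2}{2(1+t^2)}\right\}, \tag{7}$$
*where*
$$J=\frac1{1+t^2}+\frac{\|(z_{0\perp}+tv_\perp)_V\|^2}{m(1+t^2)^2}.$$

*Proof.* If $\omega=0$, the two triples coincide. For MNLS this has probability zero. For MM it happens exactly when $a_0\cdot\beta\ge y_0$, that is, when the triple without the record has $\gamma\ge\gamma_0$.

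Suppose $\omega\notin\{0,1\}$. The new constraint is then tight, so $a_0\cdot\theta=h\rho$. This gives $g_0\cdot\theta=\gamma_0$ and $\gamma=\gamma_0-\nu t$. With $q=a_{0\perp}$, the definition of $p$ becomes
$$g=w-p-tq,\qquad g_0=hw+q-z_0 . \tag{8}$$

Conversely, take $(p,w)\in\mathcal B$ with $w\neq0$, and $q\perp w$. Take $t>0$ for MM, or $t\notin\{0,-1/h\}$ for MNLS, and define $(g,g_0)$ by (8). Then $w$ lies in the enlarged hull, with weight $\omega=ht/(1+ht)$ on the new point. Its inner product with every point of that hull is at least $\rho^2$, so it is the nearest point. The weights are unique whenever $a_0,\dots,a_n$ are linearly independent. Hence (8) parametrizes the event $\omega\notin\{0,1\}$ and is one-to-one outside a null set of values of $(g,g_0)$. For MM, the condition $t>0$ means $\gamma<\gamma_0$, so the two cases occupy disjoint regions.

We compute the Jacobian with respect to $\mathrm dp\,\mathrm dw\,\mathrm dt\,\mathrm dq$, using a local orthonormal frame of $w^\perp$ for $q$. Differentiating $q\cdot w=0$ gives $\theta\cdot\mathrm dq=-q\cdot\mathrm dw/\rho$. Therefore
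$$\mathrm dg+t\,\mathrm dg_0=(1+ht)\,\mathrm dw-\mathrm dp-q\,\mathrm dt,\qquad\theta\cdot\mathrm dg_0=(h\theta-q_V/\rho)\cdot\mathrm dw .$$
Replacing $\mathrm dg$ by $\mathrm dg+t\,\mathrm dg_0$ is a row operation of determinant one. After it, the differentials of the frame coordinates of $q$ occur only in the $w^\perp$ component of $\mathrm dg_0$. Also, $\mathrm dp$ occurs only in the $U_F$ component of the first expression. Both blocks have absolute determinant one. Since $\theta\cdot q_V=0$, the Jacobian is
$$\left|\det\begin{pmatrix}(1+ht)I_{m+1}&-q_V\\(h\theta-q_V/\rho)^T&0\end{pmatrix}\right|=|1+ht|^m\,\frac{\|q_V\|^2}{\rho}.$$

The density of $(p,w,t)$ is thus
$$\frac{|1+ht|^m}\rho\int_{w^\perp}\varphi_s(v-tq)\,\varphi_s(hw+q-z_0)\,\|q_V\|^2\,\mathrm dq .$$
The components along $\theta$ contribute $\varphi_1(v\cdot\theta)\varphi_1(\gamma_0)$. For the others, put $\bar q=(z_{0\perp}+tv_\perp)/(1+t^2)$ and complete the square:
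$$\|v_\perp-tq\|^2+\|q-z_{0\perp}\|^2=(1+t^2)\|q-\bar q\|^2+\frac{\|v_\perp-tz_{0\perp}\|^2}{1+t^2}.$$
The space $V_F\cap w^\perp$ has dimension $m$. So $\|q_V\|^2$ has mean $mJ$ under the law $\mathcal N(\bar q,(1+t^2)^{-1}I)$ on $w^\perp$. Substituting $|\mathrm dt|=(\rho/m)|\mathrm d\gamma|$ and dividing by $\varphi_s(v)\varphi_1(\gamma)$ gives (7). ∎

From now on, for either triple, $t$ denotes the function of $(p,w,\gamma)$ given in Lemma 3.

#### Upper Bound on the Privacy Loss

Let $T=C_1B_D/\sqrt n$, where $C_1=C_1(M)$ is fixed below and is large enough that $T\ge h$. Put
$$\mu=T\kappa+T^2\sqrt s .$$
Then $\mu\sqrt u\le C\varepsilon_D/C_0$. No constant in the rest of this proof depends on $C_0$, so we may assume that $\mu$, and hence $T$, is small. Since $T\ge h\ge1/(M\sqrt n)$, we also have $\kappa^2/s\le M^2\mu^2$.

For a constant $C_2=C_2(M)$ fixed below, call a triple *typical* if
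$$\rho\ge\frac{\sqrt s}2,\quad|t|\le T,\quad\big|\|v\|^2-s\big|\le C_2\sqrt{su},\quad|v\cdot z_0|\le C_2\kappa\sqrt u,\quad|\chi|\le C_2\sqrt u. \tag{9}$$

**Lemma 4.** *Every typical triple satisfies $|\log\Lambda|\le C\mu\sqrt u$.*

*Proof.* We may assume that (7) applies. We have the identities
$$\tfrac12(\gamma^2-\gamma_0^2)=-mht+\nu t\,z_0\cdot\theta+\tfrac12\nu^2t^2,$$
$$\|v_\perp\|^2=\|v\|^2-(\nu+\chi)^2,\qquad v_\perp\cdot z_{0\perp}=v\cdot z_0-(\nu+\chi)\,z_0\cdot\theta .$$
Substituting them into (7) gives the exact expression
$$\log\Lambda=\log J+m\big[\log(1+ht)-ht\big]+\Big[\frac{st^2}{2(1+t^2)}-\frac{s-1}2\log(1+t^2)\Big]+\frac{W}{2(1+t^2)},$$
where
$$W=t^2\big(\|v\|^2-s-2\nu\chi-\chi^2-\|z_{0\perp}\|^2\big)+2t\,(v\cdot z_0-\chi\,z_0\cdot\theta)+2\nu t^3z_0\cdot\theta+\nu^2t^4 .$$

On (9) we have $\nu\le2\sqrt s$ and $\|v\|^2\le Cs$. The first three terms of $\log\Lambda$ are $O(T^2+\kappa^2/s)$, $O(sT^4)$ and $O(T^2+sT^4)$, respectively. Moreover,
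$$|W|\le C\big(T^2\sqrt{su}+T^2\kappa^2+T\kappa\sqrt u+T^3\kappa\sqrt s+sT^4\big).$$
Each of these is $O(\mu\sqrt u+\mu^2)$, and $\mu\le1$. ∎

#### Probability of Typical Triples

The statistic $\chi$ involves the random dimension of the face $F$. We control it by a radial change of variables, in the spirit of the Steiner formulas of McCoy and Tropp [25].

**Lemma 5.** *For any dataset of size at most $s$, and $u\le s/16$, the triple without an added record satisfies*
$$\mathbb P\big(\rho\ge\sqrt s/2,\ |g\cdot\theta-m/\rho|>6\sqrt u\big)\le2e^{-u}.$$

*Proof.* Let $|\zeta|\le\sqrt s/4$. The map $(p,w)\mapsto(p,w+\zeta\theta)$ sends $\mathcal B\cap\{\rho\ge\sqrt s/2\}$ injectively into $\mathcal B$, with Jacobian $(1+\zeta/\rho)^m$. Since $\varphi_s(v)$ integrates to one over $\mathcal B$,
$$1\ge\mathbb E\Big[\mathbf 1_{\rho\ge\sqrt s/2}\,(1+\zeta/\rho)^me^{-\zeta v\cdot\theta-\zeta^2/2}\Big]\ge\mathbb E\Big[\mathbf 1_{\rho\ge\sqrt s/2}\,e^{-\zeta\chi-9\zeta^2/2}\Big].$$
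The second inequality uses $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, and $m/\rho^2\le4$. Here $v=g$, so Markov's inequality with $\zeta=\pm\sqrt u$ proves the claim. ∎

**Lemma 6.** *For suitable $C_1,C_2$, with probability at least $1-\delta$ over all the noise, there is no failure and both triples are typical.*

*Proof.* Intersect the events of Lemmas 1 and 5, applied both to $D$ and to $D^+$, with the following Gaussian bounds:
$$\big|\|g\|^2-s\big|,\ \big|\|g_0\|^2-s\big|\le4\sqrt{su},\qquad|g\cdot z_0|,\ |g_0\cdot z_0|\le\kappa\sqrt{2u},$$
$$|g\cdot a_0|\le\|a_0\|\sqrt{2u},\qquad|g_0\cdot\beta|\le\|\beta\|\sqrt{2u}.$$
The last two use the independence of $g$ from $a_0$ and of $g_0$ from $\beta$. The intersection fails with probability less than $100e^{-u}\le\delta$. On it, $\|g\|,\|g_0\|,\|a_0\|\le C\sqrt s$.

By Lemma 1(a), both feature matrices have smallest singular value at least $\sqrt{s/2}$. The exact interpolant is feasible for both estimators, so
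$$\|\beta\|\le Y\sqrt{2/s},\qquad\|\beta^+\|\le Y\sqrt{2(1+h^2)/s}. \tag{10}$$
Hence $\rho\ge\sqrt s/2$ for both triples.

In the present units, Lemma 1(a) also reads $\frac23nL_D\le s\|\beta\|^2\le2nL_D$. Together with Lemma 1(b), this bounds the residual $r$ of Lemma 2:
$$r\le M+\|b_D\|+C\sqrt{\frac{nL_D}{s\lambda}}+C\sqrt{\frac{nL_Du}s}\le CL_DB_D .$$
We can therefore fix $C_1$ so that
$$t_*:=\frac{Yr}{s\|\beta\|^2}\le\frac T4 .$$

*Without the record.* Here $v=g$ and $\gamma_0-\gamma=(y_0-a_0\cdot\beta)/\|\beta\|$. Thus $|t|=Yr/(m\|\beta\|^2)\le2t_*$. The remaining conditions in (9) follow from the Gaussian bounds and Lemma 5.

*With the record.* Lemma 2 gives $|\omega|/h=Y|\alpha_0^+|/\|\beta^+\|^2\le2t_*$. So $|\omega|\le\frac12$, there is no failure, and $|t|\le T$. If $\omega=0$, the two triples coincide, so assume $\omega\ne0$.

By Lemma 2 and (10),
$$\Big\|\theta-\frac\beta{\|\beta\|}\Big\|\le\frac{2\|\beta^+-\beta\|}{\|\beta\|}\le4t_*\le T .$$
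Consequently,
$$|g_0\cdot\theta|\le C(\sqrt u+T\sqrt s),\qquad|a_0\cdot\theta|\le C(\kappa+\sqrt u+T\sqrt s). \tag{11}$$

Lemma 5 for $D^+$ concerns the pooled noise $(g+hg_0)/\sqrt{1+h^2}$, the radius $\rho\sqrt{1+h^2}$, and a face with one more vertex than $F$. It gives
$$\Big|g\cdot\theta+h\,g_0\cdot\theta-\frac{m-1}\rho\Big|\le6\sqrt{(1+h^2)u}.$$
By (8), $v=g+tq$ with $q\perp\theta$, so $v\cdot\theta=g\cdot\theta$. By (11), $h|g_0\cdot\theta|\le C(T\sqrt u+\mu)$. Hence $|\chi|\le C\sqrt u$.

Finally, $q=a_0-(a_0\cdot\theta)\theta$. So (11) and the Gaussian bounds give
$$|g\cdot q|\le C\sqrt s\,(\kappa+\sqrt u+T\sqrt s),\qquad|z_0\cdot q|\le C\kappa\,(\kappa+\sqrt u+T\sqrt s).$$
We have $T(\kappa+\sqrt u+T\sqrt s)\le\mu+\sqrt u$ and $t^2\|q\|^2\le C\mu\sqrt s$. Expanding $\|g+tq\|^2$ and $(g+tq)\cdot z_0$ proves the two remaining conditions in (9), for a suitable $C_2$. ∎

To finish, choose $C_0$ so large that Lemma 4 gives $|\log\Lambda|\le\varepsilon_D$ on typical triples. Include the points defining $\mathcal S$ in the outcome; they have the same law in both experiments. By Lemma 3, the two joint laws are within a factor $e^{\varepsilon_D}$ of each other on the typical set. By Lemma 6, each gives mass at most $\delta$ to its complement. This proves Theorem 1. ∎

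### 4.2 Proof of Proposition 1

The function $f\mapsto\mathbb E[l(y,f)-l(y,f_*(x))\mid x]$ is nonnegative and has a 2-Lipschitz derivative. Its square root is therefore 1-Lipschitz.

Let $R_0(b)$ be the excess risk of $b$ on noiseless test features. Put $\Sigma=\mathbb E\,z(x)z(x)^T$ and $\Delta=\beta-b_D$. The Lipschitz property gives $R_0(b)\le\mathbb E(z(x)\cdot b-f_*(x))^2$ and
$$R(\beta)\le2R_0(b_D)+2\Delta^T\Sigma\Delta+2\tau^2\|\beta\|^2. \tag{12}$$

#### The Regularized Estimator

We use the leave-one-out argument of Zhang [26]. Draw $(x_0,y_0)$ independently, write $l_i(b)=l(y_i,z_i\cdot b)$, and let $b^+$ minimize $\sum_{i=0}^nl_i(b)+\sigma_0^2\|b\|^2$.

The gradient of $nF_D$ at $b^+$ has norm at most $2\sqrt{l_0(b^+)}$. By strong convexity, $\|b^+-b_D\|\le\sqrt{l_0(b^+)}/\sigma_0^2$. Hence $l_0(b_D)\le(1+\sigma_0^{-2})^2\,l_0(b^+)$.

By exchangeability, $\mathbb E\,l_0(b^+)\le\mathbb E\,l_0(b)+\lambda\|b\|^2$ for every fixed $b$. Since $\sigma_0\ge1$, we obtain
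$$\mathbb E\,R_0(b_D)\le4\mathcal A(\lambda)+\frac{3M^2}{n\lambda}.$$

#### The Cost of Interpolation

Apply Lemma 1 with $z_0=0$. On its event, $\tau^2\|\beta\|^2\le Cn/s$ and $(\Pi\Delta)^T\Sigma(\Pi\Delta)\le Cn/(s\lambda)$.

For MNLS, put $\hat\Sigma=Z^TZ/n$. Parts (b) and (c) give the alternative bound
$$(\Pi\Delta)^T\Sigma(\Pi\Delta)\le\frac{Cn}s\Big(1+\frac{\|\Sigma-\hat\Sigma\|}\lambda\Big).$$
Here $\mathbb E\|\Sigma-\hat\Sigma\|\le n^{-1/2}$, by the second moment of the Frobenius norm.

The remaining component is $\Delta'=(I-\Pi)\Delta=(I-\Pi)\beta$. Given $D$, the law of $\beta$ is invariant under rotations that fix the range of $\Pi$ pointwise. Hence
$$\mathbb E\big[\Delta'^T\Sigma\Delta'/\|\beta\|^2\big]\le\frac1{s-n}.$$
On the event of Lemma 1, $\|\beta\|^2\le C/\lambda\le Cn$. Insert these bounds into (12), take the expectation over that event, and apply Markov's inequality. ∎

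### 4.3 Proof of Theorem 2

Put $X=1/\|\beta\|$, $X^+=1/\|\beta^+\|$ and $X_0=\sqrt{\lambda/L_D}$. By Lemma 2, $X^+\le X$ always.

#### Fluctuation of the Norm

The nearest point description gives
$$X=\min\Big\{\|A^T\alpha\|:\alpha\in\mathcal C,\ \textstyle\sum_i\alpha_iy_i=1\Big\}.$$
On the event of Lemma 1, we have $\frac12X_0^2\le X^2\le\frac32X_0^2$. The minimizer then satisfies $\sigma_0^2\|\alpha\|^2\le2X^2\le3X_0^2$.

Let $\psi$ be the same minimum under the additional constraint $\|\alpha\|\le2X_0/\sigma_0$. It equals $X$ on that event. As a function of the standard Gaussian matrix $\Xi/\tau$, it is $2X_0/\sqrt s$-Lipschitz. Therefore, for $k>0$,
$$\mathbb P\big(|X-\mathbb E\psi|>kX_0/\sqrt s\big)\le4/k^2+3e^{-n}. \tag{13}$$

#### Effect of One Record

With probability at least $1-2/s$, we have $\|\xi_0\|^2\le2\sigma_0^2$. Together with the event of Lemma 1, this gives $\|a_0\|^2\|\beta\|^2\le8N$. If also $r\ge\frac12$, Lemma 2 yields
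$$X-X^+\ge\Gamma:=cX_0\min\{1,1/N\}. \tag{14}$$

Choose $y_0\in\{\pm1\}$ so that $\mathbb P(y_0\,a_0\cdot\beta\le0)\ge\frac12$. On this event $r\ge1$. Let $I$ be the interval of radius $10X_0/\sqrt s$ about $\mathbb E\psi$. For $n\ge C$, both $X\in I$ and (14) hold with probability at least $\frac13$. Hence
$$\int_{I+[-\Gamma,0]}\big[\mathbb P(X^+<\zeta)-\mathbb P(X<\zeta)\big]\,\mathrm d\zeta=\mathbb E\int_{I+[-\Gamma,0]}\mathbf 1_{X^+<\zeta\le X}\,\mathrm d\zeta\ge\frac\Gamma3 .$$
For some $\zeta>0$, the integrand on the left is at least $\Gamma/(3(|I|+\Gamma))$. This is (4) with $\vartheta=1/\zeta$.

For the last assertion, choose $y_0$ with $y_0\,z_0\cdot b_D\le0$. On the event of Lemma 1,
$$|z_0\cdot(\beta-b_D)|^2\le CnN/s\to0,$$
and $\xi_0\cdot\beta$ has conditional variance at most $2N/s\to0$. So $r\ge\frac12$, and (14) holds, with probability tending to one. Since $\Gamma\sqrt s/X_0\to\infty$, (13) shows that the threshold $\zeta=\mathbb E\psi-\Gamma/2$ separates $X$ from $X^+$ with probability tending to one. ∎

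### 4.4 Proof of Theorem 3

#### Sufficiency

Take $\lambda=\max\{(n/s)^{1/2},(s/n^2)^{1/8}\}$. Then $\lambda$, $1/(n\lambda)$ and $n/(s\lambda)$ all tend to zero, and
$$\frac{\sqrt s}{n\lambda^2}\le\Big(\frac s{n^2}\Big)^{1/4}\to0 .$$
Theorem 1 gives $\varepsilon_n\to0$ if $\delta_n\to0$ slowly enough. It also gives the stated values when $n^{1+a}\le s\le n^{2-a}$.

By Proposition 1, consistency follows once $\mathcal A(\lambda)\to0$ in probability over $z$. For a finite sum $f=\sum_jc_jK(\cdot,x_j')$, take $b=\sum_jc_jz(x'_j)$. Then $\|b\|\le\sum_j|c_j|$. By A.4 and bounded convergence, $\mathbb E(z(x)\cdot b-f(x))^2\to0$, where the expectation includes $z$. Such $f$ approximate $f_*$ arbitrarily well, so $\mathbb E\,\mathcal A(\lambda)\to0$.

#### Necessity of $s/n\to\infty$

Let $x=x_0$ almost surely, and let $y=\pm1$ with $\mathbb P(y=1)=\frac34$. Let $\bar\xi_\pm$ be the average noise vectors of the two classes. With probability tending to one, $\|\bar\xi_\pm\|\le C\tau\sqrt{s/n}$.

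Both estimators satisfy $(z_0+\bar\xi_+)\cdot\beta\ge1$ and $(z_0+\bar\xi_-)\cdot\beta\le-1$. It follows that
$$\tau\|\beta\|\ge c\sqrt{n/s},\qquad z_0\cdot\beta\le C\sqrt{s/n}\;\tau\|\beta\| .$$
The test prediction has law $\mathcal N(z_0\cdot\beta,\tau^2\|\beta\|^2)$. So MNLS has excess risk at least $cn/s$. Likewise MM has excess classification error at least $\frac12\Phi(-C\sqrt{s/n})$, where $\Phi$ is the standard normal distribution function. Consistency therefore forces $s/n\to\infty$, whatever the noise level.

#### Necessity of $s/n^2\to0$

Theorem 2 now applies to the dataset in (5). Privacy bounds the left side of (4) by $e^{\varepsilon_n}-1+\delta_n\to0$. Hence $\sqrt s/n\to0$.

For the last claim, apply the consistency of MNLS to the point mass at $(x_0,1)$. By Lemma 1(b),
$$z_0\cdot\beta-\frac{\|z_0\|^2}{\|z_0\|^2+\lambda}\to0$$
in probability. So $\lambda/\|z_0\|^2\to0$ in probability, and (5) gives $N=o_{\mathbb P}(n)$. If $s/n^2$ stayed bounded away from zero along a subsequence, the left side of (4) could be made to tend to one along it. This is incompatible with any fixed $\varepsilon<\infty$ and $\delta<1$. ∎

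## 5 Discussion

Li, Su and Sejdinovic identified feature noise as a source of implicit regularization. We have shown that it is also a source of privacy, because the overfitted component of the interpolator masks the contribution of each record. The range $n\ll s\ll n^2$ already appears in [1], where its upper end comes from a bound on the variance under decaying noise. Here both ends are sharp, for two different reasons. With $O(n)$ features, the overfitted component is large enough to spoil prediction. With far more than $n^2$ features, the norm of the weights is too concentrated to hide one record.

Several questions remain open. We do not claim that the power of $\lambda$ in (3) is optimal. The proof uses Gaussian noise, and sub-Gaussianity alone cannot suffice, since noise with finite support makes the set of possible outputs finite and data-dependent. Our guarantee covers the limit of gradient descent but not its intermediate iterates. Finally, we do not know whether a similar window exists when the first layer is trained, or when the noise enters before a nonlinear feature map.

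## Appendix A: Proof of Lemma 1

Put $\iota=\sqrt{n/s}$, $G=AA^T$ and $\|\alpha\|_{G_0}^2=\alpha^TG_0\alpha$. Let $y$ denote the vector of labels. The singular value bounds of Section 4, with $u=n$, show that with probability at least $1-3e^{-n}$,
$$\|\Xi\Xi^T-\sigma_0^2I\|\le C\iota\sigma_0^2,\qquad\|\Xi\Pi\|\le C\iota\sigma_0. \tag{15}$$
Since $Z^T=\Pi Z^T$, every vector $\alpha$ then satisfies
$$|\alpha^T(G-G_0)\alpha|\le C\iota\big(\sigma_0^2\|\alpha\|^2+2\sigma_0\|\alpha\|\|Z^T\alpha\|\big)\le C\iota\|\alpha\|_{G_0}^2. \tag{16}$$

By duality, the multiplier $\alpha$ in (6) maximizes $2\alpha\cdot y-\alpha^TG\alpha$ over $\mathcal C$, and the maximum equals $\|\beta\|^2$.

Minimizing $F_D/\lambda$ is the same interpolation problem for the augmented matrix $[Z,\sigma_0I_n]$. Hence $b_D=Z^T\alpha_D$, where $\alpha_D$ maximizes $2\alpha\cdot y-\alpha^TG_0\alpha$ over $\mathcal C$, and this maximum equals $L_D/\lambda$. Since $\mathcal C$ is a cone, (16) proves (a).

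Adding the variational inequalities for the two maximizers gives $(G\alpha-G_0\alpha_D)\cdot(\alpha-\alpha_D)\le0$. By (16) and (a),
$$\|\alpha-\alpha_D\|_{G_0}\le C\iota\|\alpha\|_{G_0},\qquad\|\alpha\|_{G_0}^2\le2\|\beta\|^2\le4L_D/\lambda. \tag{17}$$
Part (b) follows from (15), (17) and the identity
$$\Pi(\beta-b_D)=Z^T(\alpha-\alpha_D)+\Pi\Xi^T\alpha .$$

For MNLS we have $Z\beta=y-\Xi\beta$ and $Zb_D=y-\sigma_0^2\alpha_D$. Thus
$$Z(\beta-b_D)=\sigma_0^2(\alpha_D-\alpha)-(\Xi\Xi^T-\sigma_0^2I)\alpha-\Xi\Pi Z^T\alpha .$$
Each term has norm at most $C\iota\sigma_0\|\alpha\|_{G_0}\le C\iota\sqrt{nL_D}$, which proves (c). ∎

## Appendix B: Proof of Corollary 1

In both cases, for large $n$, we have $n^{-1/2}\le\lambda\le1$ and $s\ge C_0n\log(1/\delta)$. Since $\mathcal A(\lambda)\le H^2\lambda$ and $n/s\le\lambda$, Proposition 1 gives $R(\tilde\beta)=O_{\mathbb P}(\lambda)$.

In case (a), the right side of (3) is at most $Ck^{-5/2}$. This is at most $\varepsilon$ for large $k$.

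In case (b), let $S=\frac1n\sum_i(y_i-f_*(x_i))z_i$. Then $\mathbb E\|S\|^2\le M^2/n$ and $b_D=(\hat\Sigma+\lambda I)^{-1}(\hat\Sigma b_*+S)$. Therefore
$$\|b_D\|\le H+\|S\|/\lambda=H+o_{\mathbb P}(1),$$
$$L_D\ge\frac1n\sum_i(y_i-f_*(x_i))^2-2S\cdot(b_D-b_*)\ge\sigma^2-o_{\mathbb P}(1).$$
Also $n/(s\lambda)\le1$. So with probability tending to one, $B_D$ is at most a constant $B=B(M,H,\sigma)$. On this event $\varepsilon_D\le C(B+B^2)/k$, which is at most $\varepsilon$ for large $k$. ∎
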